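\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Des}{\mathcal{O}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Hyp}[1]{\ensuremath{(\mathcal{H}_{#1})}}
\newcommand{\Hc}{\ensuremath{(\mathcal{H}_2')}}

\begin{document}

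\title{\Large\bfseries A Short Proof of the Locating Theorem for Differential Inclusions Governed by Maximally Monotone Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Dao, Saoud, and Th\'era that locates the $\omega$-limit set of a bounded solution of $\dot x\in f(x)-A(x)$ by means of two lower semicontinuous functions $V$ and $W$. The proof consists of one quadratic penalization and one level-crossing argument. It needs no characterization of Lyapunov pairs, no local boundedness of $A$, and no bound on the velocity. The original argument tacitly uses the continuity of $V$. We need continuity only where $W\leq 0$, and an example shows that it cannot be omitted there.
\end{abstract}

\section{Introduction}

Building on work of Dontchev, Krastanov, and Veliov \cite{DKV}, Dao, Saoud, and Th\'era \cite[Theorem~3.2]{DST} obtained a locating theorem for the $\omega$-limit set $\omega(x_0)$ of a bounded solution of
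\begin{equation}\label{DI}
\dot x(t)\in f(x(t))-A(x(t)) \text{~~a.e.~~} t\geq 0,\qquad x(0)=x_0\in\cl(\dom A).
\end{equation}
Here $A:\R^n\rightrightarrows\R^n$ is maximally monotone and $f:\cl(\dom A)\to\R^n$ is Lipschitz with constant $L$. Our purpose is to prove this theorem by an elementary argument that takes for granted only the well-posedness of \eqref{DI}.

\subsection{Some background on locating theorems}

LaSalle's invariance principle requires a function $V$ that does not increase along the solution. A locating theorem starts instead from a set $S$, not necessarily invariant, which is known to contain $\omega(x_0)$. Under a condition on the values of $V$, it discards the part of $S$ where $V$ decreases at a positive rate $W$. Arsie and Ebenbauer \cite{AE} proved such a result for differential equations and smooth $V$. Differential inclusions with locally Lipschitz $V$ were treated in \cite{DKV}, and the dynamic \eqref{DI} with lower semicontinuous $V$ in \cite{DST}. Later work on \eqref{DI}, under a decrease condition imposed on all of $\cl(\dom A)$, can be found in \cite{STD}.

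Closely related results, for continuous Lyapunov functions whose set of critical values has empty interior, are standard in stochastic approximation. See Bena\"im, Hofbauer, and Sorin \cite[Proposition~3.27]{BHS} and Davis, Drusvyatskiy, Kakade, and Lee \cite[Section~3]{DDKL}.

\subsection{Motivation}

The proof in \cite{DST}, which follows \cite{DKV}, has five steps. It controls a level set of $V$ in a neighborhood of $S$, uses a velocity bound to secure a decrease of fixed size, traps the solution below that level, and ends with an estimate backward in time. The passage from subgradients to decrease along solutions is imported from the theory of Lyapunov pairs of Adly, Hantoute, and Th\'era \cite{AHT}.

We show that no uniform estimate is needed. We apply the decrease property to solutions lying \emph{inside} $\omega(x_0)$. If the conclusion fails, this shows that $V$ is not constant on $\omega(x_0)$, so the original solution crosses a suitable level upward at arbitrarily large times. A cluster point of the crossings gives the contradiction. The decrease property itself is proved by minimizing one penalized function.

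Several ingredients are borrowed. The use of a noncritical level as a barrier is common to \cite{BHS,DDKL,DKV,DST}, and minimizing $V$ over the limit set is a device found in \cite{BHS}. The penalization is the doubling of variables of Crandall and Lions \cite{CL}, akin to the quadratic inf-convolution of proximal analysis \cite{CLSW}. Viscosity methods were applied to Lyapunov pairs by Kocan and Soravia \cite{KS}. Decrease criteria like Proposition~\ref{prop} are known \cite{AHT,KS}, and we prove ours so that no part of the work is left to a citation.

The hypotheses of \cite[Theorem~3.2]{DST} call for some care. Read literally, the assumption on $\dom W$ makes the statement vacuous. It is evidently meant to name the set on which the decrease condition is imposed. Moreover, a hypothesis written as a lower limit is used in the proof as a continuity property. Our Theorem~\ref{main} implies both the statement as printed and the statement with the hypotheses as they are used (Corollary~\ref{cor}). With the intended meaning of $\dom W$ but no continuity at all, the statement is false (Example~\ref{ex}).

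\subsection{Content of the paper}

Section~\ref{sec2} fixes the notation and proves the decrease property. Section~\ref{sec3} contains the locating theorem and its proof, followed by the comparison with \cite{DST}.

\section{Preliminaries from variational analysis and monotone operator theory}
\label{sec2}

We write $\ball(p;r)$ for the open ball of center $p$ and radius $r$, and $\F(\R^n)$ for the class of proper lower semicontinuous functions $V:\R^n\to\R\cup\{+\infty\}$. We set $\dom V:=\{w:\,V(w)<+\infty\}$, $\inf\varnothing:=+\infty$, and $\sup\varnothing:=-\infty$.

For $w\in\dom V$, the \emph{proximal subdifferential} $\partial_PV(w)$ consists of the vectors $\zeta$ such that, for some $\sigma\geq0$ and all $y$ near $w$,
\[
V(y)\geq V(w)+\langle\zeta,y-w\rangle-\sigma\|y-w\|^2.
\]
It is empty if $w\notin\dom V$, and it is contained in the Fr\'echet subdifferential $\partial_FV(w)$. Expanding the square shows that, for $\mu>0$, $a\in\R^n$, and $w\in\dom V$,
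\begin{equation}\label{prox}
w \text{ is a local minimizer of } V+\tfrac{\mu}{2}\|a-\cdot\|^2
\quad\Longrightarrow\quad \mu(a-w)\in\partial_PV(w).
\end{equation}

\subsection{Maximally monotone operators}

For each initial point $p\in\cl(\dom A)$, the inclusion \eqref{DI} has a unique solution $x(\cdot;p):[0,+\infty)\to\cl(\dom A)$, absolutely continuous on bounded intervals. These solutions satisfy
\begin{equation}\label{flow}
x(t;x(s;p))=x(s+t;p),\qquad \|x(t;p)-x(t;q)\|\leq e^{Lt}\|p-q\|.
\end{equation}
This classical fact \cite[Chapter~III]{Brezis} is the only result we quote.

The set $\omega(x_0)$ consists of the limits of convergent sequences $x(t_k;x_0)$ with $t_k\to+\infty$. It is nonempty and compact when the solution is bounded. It is also \emph{invariant}: if $x(t_k;x_0)\to z$, then $x(t_k+t;x_0)\to x(t;z)$ by \eqref{flow}, so $x(t;z)\in\omega(x_0)$ for all $t\geq0$.

Let $x(\cdot)$ be a solution and let $v\in A(w)$. Monotonicity gives $\langle x(t)-w,f(x(t))-\dot x(t)-v\rangle\geq0$ for almost every $t$. Since $f$ is $L$-Lipschitz, it follows that
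\begin{equation}\label{mono}
\langle x(t)-w,\dot x(t)\rangle-L\|x(t)-w\|^2\leq\langle x(t)-w,f(w)-v\rangle\quad\text{a.e.}
\end{equation}

\subsection{Descent points}

\begin{definition}
A point $p\in\R^n$ is a \emph{descent point} of $V\in\F(\R^n)$ if there are $r,\lambda>0$ such that
\begin{equation}\label{des}
\forall w\in\ball(p;r),\ \forall\zeta\in\partial_PV(w),\ \exists v\in A(w),\quad \langle\zeta,f(w)-v\rangle<-\lambda.
\end{equation}
The set of descent points, which is clearly open, is denoted by $\Des$.
\end{definition}

\begin{proposition}\label{prop}
If $p\in\Des\cap\dom V\cap\cl(\dom A)$, then $V(x(\tau;p))<V(p)$ for all sufficiently small $\tau>0$.
\end{proposition}

\begin{proof}
Write $x(t):=x(t;p)$, take $r,\lambda$ as in \eqref{des}, and let $\tau>0$ satisfy $x([0,\tau])\subseteq\ball(p;r)$. For $k\geq1$, let $(t_k,w_k)$ minimize the lower semicontinuous function
\[
\Phi_k(t,w):=V(w)+\lambda t+\tfrac{k}{2}e^{-2Lt}\|x(t)-w\|^2
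\]
over the compact set $[0,\tau]\times\cl\ball(p;r)$. Since $\Phi_k(t_k,w_k)\leq\Phi_k(0,p)=V(p)$ and $V$ is bounded below on $\cl\ball(p;r)$, we have
\begin{equation}\label{pen}
V(w_k)+\lambda t_k\leq V(p)\quad\text{and}\quad \|x(t_k)-w_k\|\to0.
\end{equation}
Hence, for large $k$, the point $w_k$ lies in the open ball $\ball(p;r)$, and \eqref{prox} gives
\[
\zeta_k:=ke^{-2Lt_k}(x(t_k)-w_k)\in\partial_PV(w_k).
\]
By \eqref{des}, there is $v_k\in A(w_k)$ with $\langle\zeta_k,f(w_k)-v_k\rangle<-\lambda$. By \eqref{mono},
\[
\frac{d}{dt}\Phi_k(t,w_k)\leq\lambda+ke^{-2Lt}\langle x(t)-w_k,f(w_k)-v_k\rangle\quad\text{a.e.}
\]
The right-hand side is continuous in $t$ and negative at $t_k$. Thus $\Phi_k(\cdot,w_k)$ is strictly decreasing near $t_k$, and minimality forces $t_k=\tau$. Now \eqref{pen} gives $w_k\to x(\tau)$ and, by lower semicontinuity, $V(x(\tau))\leq V(p)-\lambda\tau$.
\end{proof}

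\section{Location via closed sets}
\label{sec3}

\textbf{Blanket assumptions.} In this section, $V,W\in\F(\R^n)$ and the solution $x(\cdot):=x(\cdot;x_0)$ of \eqref{DI} is bounded. We are given a closed set $S$ and an open set $G$ with
\[
\omega(x_0)\subseteq S\subseteq\dom V\cap G,
\]
and we put
\[
S_W^+:=\{w\in S:\,W(w)>0\},\qquad D:=\big((\dom V\cap G)\setminus S\big)\cup S_W^+.
\]

\begin{theorem}\label{main}
Let $\partial_\bullet$ be $\partial_P$ or $\partial_F$, and assume the following:
\begin{itemize}[leftmargin=3.2em]
\item[\Hyp{1}] $\displaystyle\sup_{\zeta\in\partial_\bullet V(w)}\,\inf_{v\in A(w)}\langle\zeta,f(w)-v\rangle\leq-W(w)$ for every $w\in D$;
\item[\Hc] $V(w_k)\to V(y)$ whenever $w_k\in\cl(\dom A)$ and $w_k\to y\in S\setminus S_W^+$;
\item[\Hyp{3}] $V(S_W^+)\setminus V(S\setminus S_W^+)$ is a dense subset of $V(S_W^+)$.
\end{itemize}
Then $\omega(x_0)\subseteq S\setminus S_W^+$.
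\end{theorem}

\begin{proof}
First note that $S_W^+\subseteq\Des$. Indeed, given $p\in S_W^+$, take $0<\lambda<W(p)$ and a ball $\ball(p;r)\subseteq G$ on which $W>\lambda$. Then $\ball(p;r)\cap\dom V\subseteq D$, so \Hyp{1} yields \eqref{des}.

Suppose, for a contradiction, that there is $z\in\omega(x_0)\cap S_W^+$.

\emph{Step 1: choice of a level.} For small $\tau>0$, the point $z':=x(\tau;z)$ is again in $\omega(x_0)\cap S_W^+$, by invariance and the lower semicontinuity of $W$. Proposition~\ref{prop} gives $V(z')<V(z)$. The same argument applies at every point of $\omega(x_0)\cap S_W^+$, so none of them minimizes $V$ over $\omega(x_0)$. A minimizer $m$ of $V$ over this compact set therefore satisfies
\[
m\in S\setminus S_W^+\quad\text{and}\quad V(m)<V(z')<V(z).
\]
Since $V(z')\in V(S_W^+)$, hypothesis \Hyp{3} provides a number $c$ with
\begin{equation}\label{level}
V(m)<c<V(z)\quad\text{and}\quad c\notin V(S\setminus S_W^+).
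\end{equation}

\emph{Step 2: upward crossings.} By \Hc{} at $m$ and the lower semicontinuity of $V$ at $z$, for each $k\geq1$ there are times $k\leq a_k<b_k$ with $V(x(a_k))<c<V(x(b_k))$. Let $t_k$ be the largest element of the compact set $\{t\in[a_k,b_k]:\,V(x(t))\leq c\}$. Then $t_k<b_k$ and
\begin{equation}\label{cross}
\forall t\in(t_k,b_k],\quad V(x(t_k))\leq c<V(x(t)).
\end{equation}
By Proposition~\ref{prop}, $x(t_k)\notin\Des$. As $\Des$ is open, a cluster point $y$ of the bounded sequence $(x(t_k))$ lies in $\omega(x_0)\setminus\Des\subseteq S\setminus S_W^+$. By \eqref{cross} and the continuity of $x(\cdot)$, every neighborhood of $y$ contains points of the trajectory where $V\leq c$ and others where $V>c$. Hence $V(y)=c$ by \Hc, which contradicts \eqref{level}.
\end{proof}

We now recover \cite[Theorem~3.2]{DST}. Assumptions (A1) and (A2) of that paper supply an open ball $G$ and a closed set $S$ which satisfy our blanket assumptions, together with
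\begin{equation}\label{int}
\dom V\cap G\subseteq\inte(\dom A).
\end{equation}
Assumption (A3) there is the equality $\dom W=D$. The remaining hypotheses are \Hyp{1}, \Hyp{3}, and
\begin{itemize}[leftmargin=3.2em]
\item[\Hyp{2}] $\displaystyle V(y)=\liminf_{w\to y,\ w\in\dom A}V(w)$ for every $y\in\dom V$.
\end{itemize}
Steps~2 and~3 of the proof in \cite{DST} apply \Hyp{2} along prescribed sequences, that is, in the form
\begin{equation}\label{seq}
\liminf_{k\to+\infty}V(w_k)=V(y)\quad\text{whenever } w_k\in\dom A \text{ and } w_k\to y\in\dom V.
\end{equation}

\begin{corollary}[{\cite[Theorem~3.2]{DST}}]\label{cor}
Assume \eqref{int}, \Hyp{1}, \Hyp{2}, and \Hyp{3}. Then $\omega(x_0)\subseteq S\setminus S_W^+$ in each of the following cases:
\begin{enumerate}[label={\rm(\roman*)}]
\item {\rm(hypotheses as printed)} the effective domain of $W$ equals $D$;
\item {\rm(hypotheses as used)} \Hyp{2} holds in the form \eqref{seq}, with no condition on the effective domain of $W$.
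\end{enumerate}
\end{corollary}

\begin{proof}
It suffices to check \Hc. In case (i), a point of $S\setminus S_W^+$ would satisfy $W\leq0$, so it would belong to $\dom W$ but not to $D$. Thus $S\setminus S_W^+$ is empty and \Hc{} holds trivially.

In case (ii), let $w_k\to y\in S$. By \eqref{int}, $w_k\in\dom A$ for large $k$. By \eqref{seq}, every subsequence of $(V(w_k))$ has lower limit $V(y)$, so $V(w_k)\to V(y)$.
\end{proof}

\begin{remark}
Since $\omega(x_0)\neq\varnothing$, the proof shows that the hypotheses of case (i) can never hold together. The substance of the theorem is case (ii), where (A3) only specifies the set $D$ on which \Hyp{1} is imposed. The next example shows that, in this case, \eqref{seq} cannot be replaced by \Hyp{2} with the usual meaning of the lower limit.
\end{remark}

\begin{example}\label{ex}
In $\R^2$, take $A\equiv0$, $f(w_1,w_2)=(w_2,-w_1)$, and $x_0=(1,0)$. In polar coordinates the dynamic is $\dot r=0$, $\dot\theta=-1$, so $\omega(x_0)$ is the unit circle. Let $S:=\cl\ball(0;2)$ and $G:=\ball(x_0;4)$, and let $P$ be the open slit disc $\{0<r<2,\ 0<\theta<2\pi\}$. Define
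\[
(V,W):=(\theta,1)\ \text{ on } P,\qquad (V,W):=(0,0)\ \text{ on } \R^2\setminus P.
\]
Both functions are bounded, nonnegative, and lower semicontinuous, and $S_W^+=P$. Since $\dom A=\dom V=\R^2$, assumptions (A1) and (A2) of \cite{DST} hold, as does \eqref{int}.

On the open set $D=(G\setminus S)\cup P$, the function $V$ is smooth and $\langle\nabla V,f\rangle=-W$, which gives \Hyp{1}. Next, $V$ is continuous on $P$ and takes its minimum value on $\R^2\setminus P$, a set without isolated points, which gives \Hyp{2}. Finally, $V(S_W^+)=(0,2\pi)$ and $V(S\setminus S_W^+)=\{0\}$, which gives \Hyp{3}.

Nevertheless, $(-1,0)\in\omega(x_0)\cap S_W^+$. The only point of $\omega(x_0)$ at which $V$ is discontinuous is $(1,0)\in S\setminus S_W^+$. In particular, \Hc{} cannot be removed from Theorem~\ref{main}.
\end{example}

\begin{remark}
Unlike \eqref{seq}, hypothesis \Hc{} allows $V$ to jump on $S_W^+$. For instance, Theorem~\ref{main} applies to $\dot x=-x$ on $G=\R$ with $S=[-2,2]$ and $W(w)=2w^2$, where $V(w)=w^2$ for $w\leq1$ and $V(w)=w^2+1$ for $w>1$. At the jump, \Hyp{1} holds because $\partial_PV(1)=[2,+\infty)$.
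\end{remark}

\section{Conclusion}

The locating theorem of \cite{DST} follows from two facts: $V$ strictly decreases along a solution leaving a descent point, and upward crossings of a level accumulate only outside the set of descent points. Both have short direct proofs. The argument also shows that, besides lower semicontinuity, it is enough for $V$ to be continuous at the points of $S\setminus S_W^+$, a requirement that cannot be dropped.

\end{document}
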